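# Estimating a spatial unit root under dependent errors: optimal rates and sharp mixing thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+u_{k,\ell}$ is observed on an $n\times n$ square with zero boundary values. Its parameters lie within $O(1/n)$ of a compact part of a given open face, open edge or vertex of the stability tetrahedron. The errors have an unknown covariance, bounded above and below, and satisfy a moment condition. Their correlation across a strip of width $h$ is $O(h^{-s})$.

We determine the minimax rates. Near a face the stability parameter has rate $n^{1+\min(s,1/4)}$, and all three coefficients can be estimated, although least squares may be inconsistent. Near edges and vertices the unit root coefficients have rate $n^{1+\min(s,1/2)}$; on the doubly geometric strata we assume $\gamma+\alpha\beta=O(n^{-2})$. The thresholds $1/4$ and $1/2$ are sharp even for stationary Gaussian errors. Above them, for linear errors and parameters within $o(1/n)$ of the boundary, our estimators have normal limits that do not involve the error spectrum. We also obtain a test for a single nondegenerate unit root at $(1,1)$ in an autoregression of any order. Under Gaussian linear errors with $s>1/4$ it attains the power envelope.

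**Key words:** spatial unilateral autoregression, unit root, dependent errors, minimax rate, instrumental variables.

## 1 Introduction

Unilateral autoregressions are standard models for data on a rectangular grid (Martin, 1979; Basu and Reinsel, 1993). On $R_n=\{1,\dots,n\}^2$ the first-order model reads
$$X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+u_{k,\ell},\qquad X_{k,0}=X_{0,\ell}=0. \tag{1.1}$$
It is stable when $\theta=(\alpha,\beta,\gamma)$ is inside the tetrahedron spanned by $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$ and $(-1,-1,-1)$. The boundary points are the unit root cases.

Bhattacharyya et al. (1996, 1997) found the rate $n^{3/2}$ for unit roots of the doubly geometric model, where $\gamma=-\alpha\beta$. The model with $\gamma=0$ was analysed by Paulauskas (2007) and Baran, Pap and van Zuijlen (2007). Baran, Pap and Sikolya (2012) estimated its stability parameter at rate $n^{5/4}$. For the full model, Baran (2010) described the variances, and Baran and Pap (2011) proved asymptotic normality of the least squares estimator (LSE). Their theorem excludes parts of the faces and the edges with $|\gamma|=1$.

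These results assume independent errors. For time series that assumption is unnecessary. The unit root rate survives weak dependence of unknown form (Phillips, 1987), and so does the Gaussian power envelope (Elliott, Rothenberg and Stock, 1996). In the plane, a one-step moving average error already makes the LSE inconsistent on the faces (Remark 7.1). The closest positive results that we know concern panels, which correspond to the point $(0,1,0)$; see Moon, Perron and Phillips (2014) and Wichert et al. (2019). The latter attain the power envelope when the number of series is negligible compared with their length and the autocovariances have a finite first absolute moment.

We determine how much dependence the spatial rates tolerate. Multiplying $X_{k,\ell}$ by $(\pm1)^k(\pm1)^\ell$ and exchanging the coordinates reduces every boundary point to one of four cases.

**Case A** (faces): $\alpha+\beta+\gamma=1$, $\alpha<1$, $\beta<1$, $\alpha+\beta>0$.

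**Case B** (edges with $|\gamma|=1$): $\theta=(\alpha,-\alpha,1)$, $|\alpha|<1$.

**Case C** (doubly geometric edges): $\theta=(\alpha,1,-\alpha)$, $|\alpha|<1$.

**Case D** (vertices): $\theta=(1,1,-1)$.

Fix a case, a compact subset $\mathcal K$ of its stratum with non-empty relative interior, and $\Lambda>0$. Let
$$\Theta_n=\{\theta\in\mathbb R^3:\operatorname{dist}(\theta,\mathcal K)\le\Lambda/n\}.$$
In Cases C and D we add the restriction $|\gamma+\alpha\beta|\le\Lambda/n^2$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. For $s>0$ and $M\ge4$, let $\mathcal U_n(s,M)$ consist of the centred random fields $u$ on $R_n$ with the following properties.

- **(U1)** $M^{-1}I\le\operatorname{Cov}u\le MI$.
- **(U2)** $|\operatorname{Cov}(\langle a,u\rangle,\langle a',u\rangle)|\le Mh^{-s}|a||a'|$ whenever $h\ge1$ and the vectors $a,a'$ are supported in $\{\ell\le j\}$ and $\{\ell\ge j+h\}$, or in $\{k\le j\}$ and $\{k\ge j+h\}$.
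- **(U3)** $\mathsf E(u^\top Wu-\mathsf E\,u^\top Wu)^4\le M^4\|W\|_2^4$ for every real matrix $W$.

Stationarity is not required. We call $r_n$ the *optimal rate* for a function $\phi(\theta)$ if two conditions hold. First, some estimator has error $O_P(r_n^{-1})$ uniformly over $\Theta_n\times\mathcal U_n(s,M)$. Second, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat\phi}\ \sup_{\Theta_n\times\mathcal U_n(s,M)}\mathsf P\big(r_n|\widehat\phi-\phi(\theta)|>c\big)\ge1/4 .$$

**Theorem 1.1.** *Let $s>0$.*

*(i) In Case A, put $\bar s=\max(1,s+3/4)$. The optimal rates for the stability parameter $\varrho=\alpha+\beta+\gamma$, the slope $(\alpha+\gamma)/(\beta+\gamma)$ and the vector $\theta$ are, respectively,*
$$n^{1+\min(s,1/4)},\qquad n^{(s+1/2)/\bar s},\qquad n^{s/\bar s}.$$

*(ii) The optimal rate for $\theta$ in Cases B and D, and for $\beta$ in Case C, is $n^{1+\min(s,1/2)}$. In Case C there is no uniformly consistent estimator of $\alpha$.*

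*(iii) If $s\ge1/4$, these rates remain optimal when the errors are restricted to be stationary and Gaussian. For $\varrho$ and the slope, $s\ge1/8$ suffices.*

Put $s_*=1/4$ in Case A and $s_*=1/2$ otherwise. The classes grow as $s$ decreases. Hence the white noise rate $n^{1+s_*}$ is attainable **if and only if** $s\ge s_*$, even among stationary Gaussian errors.

Above the threshold the limiting variances are preserved as well. For a power series $g=\sum g_{j,b}x^jy^b$, define a matrix $T(g)$ on $R_n$ by
$$(T(g)v)_{k,\ell}=\sum_{j<k,\ b<\ell}g_{j,b}\,v_{k-j,\ell-b}.$$
Then $T(gg')=T(g)T(g')$, and (1.1) says that $T(p_\theta)X=u$, where $p_\theta=1-\alpha x-\beta y-\gamma xy$. We use the following linearity condition.

- **(L)** On $R_n$ we have $u=E_nu^\circ$. The field $u^\circ$ is a linear filter of independent variables $(\varepsilon_t)_{t\in\mathbb Z^2}$ with mean $0$, variance $1$ and bounded fourth moments. Its transfer function $\varphi_0$ is continuous and has no zeros. The non-random matrices $E_n$ satisfy $\|E_n-T(\varphi_1)\|\to0$, where $\varphi_1$ is analytic in the unit bidisc, and continuous and zero-free on its closure.

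The basic example is $E_n=I$. In Case A put
$$\mathcal I_{\alpha,\beta}=\frac23\Big(\frac{1-\alpha\vee\beta}{\pi(\alpha+\beta)}\Big)^{1/2}\Big(\frac1{(1-\alpha)(1-\beta)}-\frac1{5(1-\alpha\wedge\beta)^2}\Big).$$
In Case B put $\mathbf c(x)=(1-\alpha x)^{-1}\big(x\frac{x-\alpha}{1-\alpha x},1,x\big)^\top$ and
$$J_\alpha=\int_{|x|=1}\int_0^1(1-z)\Big(1-\frac{(1-\alpha^2)z}{|1-\alpha x|^2}\Big)_+\operatorname{Re}\big(\mathbf c(x)\mathbf c(x)^*\big)\,dz\,\frac{|dx|}{2\pi}.$$

**Theorem 1.2.** *Let $u\in\mathcal U_n(s,M)$ satisfy (L), with $s>s_*$. Suppose the true parameters $\theta_n\in\Theta_n$ satisfy $\theta_n\to(\alpha,\beta,\gamma)$ and $n\operatorname{dist}(\theta_n,\mathcal K)\to0$. There are estimators, depending only on the data, $\mathcal K$ and $\Lambda$, such that in distribution*
$$\begin{aligned}
n^{5/4}(\widehat\varrho-\varrho_n)&\to\mathcal N(0,\mathcal I_{\alpha,\beta}^{-1})&&\text{in Case A},\\
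n^{3/2}(\widehat\theta-\theta_n)&\to\mathcal N(0,J_\alpha^{-1})&&\text{in Case B},\\
n^{3/2}(\widehat\beta-\beta_n)&\to\mathcal N(0,2)&&\text{in Case C},\\
n^{3/2}(\widehat\theta-\theta_n)&\to\mathcal N\left(0,\,2\begin{bmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{bmatrix}\right)&&\text{in Case D}.
\end{aligned}$$

The last limit is the one that Baran and Pap (2011) obtained for the LSE under independent errors. For $\alpha,\beta\ge0$, the constant $\mathcal I_{\alpha,\beta}$ is their $\sigma^2_{\alpha,\beta}$. Cases A and B include the parameter values that they left open.

The faces also serve as a normal form for models of higher order. Call a real polynomial $p$ with $p(0,0)=1$ *nondegenerate* if:

- its only zero in the closed unit bidisc is $(1,1)$, and $\partial_yp(1,1)\ne0$;
- the zero curve $y=1/m_p(x)$ through that point satisfies $\log m_p(e^{iz})=i\lambda z-\kappa z^2/2+O(z^3)$, with $\lambda,\kappa>0$.

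Associate with $p$ the point $\theta$ of Case A given by
$$1-\alpha=2\lambda/(\kappa+\lambda+\lambda^2),\qquad 1-\beta=\lambda(1-\alpha). \tag{1.2}$$

**Theorem 1.3.** *Let $p$ be nondegenerate, of any degree, with associated point in $\mathcal K$. Let $q$ be a real polynomial with $q(0,0)=0$. Suppose $T(p+n^{-5/4}q)X=u$, where $u\in\mathcal U_n(s,M)$ satisfies (L) and $s>1/4$. Then the Case A estimator of Theorem 1.2 satisfies*
$$t_n:=n^{5/4}\,\mathcal I_{\widehat\alpha,\widehat\beta}^{1/2}\,(1-\widehat\varrho)\to\mathcal N(\delta,1),\qquad \delta=\frac{\mathcal I_{\alpha,\beta}^{1/2}(1-\alpha)\,q(1,1)}{|\partial_yp(1,1)|}.$$
*If $u$ is Gaussian and $q(1,1)>0$, the test rejecting for large $t_n$ has the same limiting power as the Neyman–Pearson test of $p$ against $p+n^{-5/4}q$ at the same level, which uses knowledge of $p$, $q$ and $\operatorname{Cov}u$.*

The stratum is regarded as known throughout. We do not determine exact rates in the stationary subclass for values of $s$ below those in Theorem 1.1(iii).

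To construct the estimators, we write each case as
$$T(P_\vartheta)Y=v,\qquad P_\vartheta=q_0+\sum_{i=1}^d\vartheta_iq_i,$$
and attach exponents $w_i$ and $\mu$ to it as follows.

| Case | $Y$ | $q_0$ | $(q_i)$ | $\vartheta$ | $(w_i)$ | $\mu$ |
|---|---|---|---|---|---|---|
| A | $X$ | $1-y$ | $1,\ 1-x,\ (1-x)(1-y)$ | $\frac{(1-\varrho,\ \alpha+\gamma,\ -\gamma)}{\beta+\gamma}$ | $1,\frac12,0$ | $\frac32$ |
| B | $X$ | $1$ | $-x,-y,-xy$ | $\theta$ | $1,1,1$ | $1$ |
| C | $X$ | $1$ | $-y$ | $\beta$ | $1$ | $1$ |
| D | $T(1-x)X$ | $1$ | $-y$ | $\beta$ | $1$ | $1$ |

Note that $s_*=1-\mu/2$. In Case D we estimate $\alpha$ from the transposed field and set $\widehat\gamma=-\widehat\alpha\widehat\beta$. Let $\Xi_n$ be the set of values of $\vartheta$, with the metric $d_n(\tau,\vartheta)=\max_in^{w_i}|\tau_i-\vartheta_i|$.

Fix a smooth even function $0\le\psi\le1$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $\chi\in\{\psi,\psi^2\}$ and $1\le h\le n$, put $\chi_hg=\sum\chi(b/h)g_{j,b}x^jy^b$. For a trial value $\tau\in\Xi_n$ define
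$$g_i=\frac{q_i}{P_\tau},\qquad \sigma_i=n\max(n^{w_i-\mu/2},h^{w_i-\mu/2}),\qquad G_i=\frac{T(g_i)}{\sigma_i},\qquad H_i=\frac{T(\psi^2_hg_i)}{\sigma_i}.$$
The instruments are $Z_i=H_iT(P_\tau)Y$. They rebuild the regressors from residuals lying more than $h$ rows back. With $\Sigma=\operatorname{diag}(\sigma_i)$, the estimating function is
$$F(\tau,\vartheta')=\big(\langle Z_i,T(P_{\vartheta'})Y\rangle\big)_{i\le d}=A_n(\tau)+B_n(\tau)\Sigma(\vartheta'-\vartheta), \tag{1.3}$$
where $A_{n,i}=\langle Z_i,v\rangle$ and $B_{n,ij}=\langle Z_i,T(q_j)Y\rangle/\sigma_j$.

Let $\mathcal G_n$ be a maximal $(1/\log n)$-separated subset of $\Xi_n$, and let $\eta>0$ be the constant of Lemma 2.3. The estimator is computed in three steps.

1. With $h=\eta n$, let $\check\vartheta$ minimise $\max_{\tau\in\mathcal G_n}|F(\tau,\cdot)|$ over $\Xi_n$.
2. Let $\widetilde\vartheta$ be a point of $\mathcal G_n$ nearest to $\check\vartheta$.
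3. Solve the linear system $F(\widetilde\vartheta,\widehat\vartheta)=0$, choosing $\widehat\vartheta$ arbitrarily if it is singular. Use $h=\min(\eta n,n^{1/(s+\mu/2)})$ for Theorem 1.1 and $h=n/\log n$ for Theorem 1.2.

For Theorem 1.2 in Cases B–D, the last step is weighted. Let $\widehat f$ be the Fejér mean of order $L=\lfloor\log n\rfloor$ of the periodogram of $T(P_{\check\vartheta})Y$. Let $\widehat\omega$ be the Fejér mean of order $L$ of $1/\widehat f$, with $\widehat\omega=1$ if $\widehat f$ has a zero. We replace $Z_i$ by $\mathcal T(\widehat\omega)Z_i$, where $\mathcal T(\phi)$ is the two-sided Toeplitz matrix on $R_n$ with symbol $\phi$.

Instruments beyond the range of dependence were used for unit roots by Hall (1989), and growing lags by Harris, McCabe and Leybourne (2003). The rounding in Step 2 is Le Cam's discretisation device. Our lower bounds hide part of a parameter change in the error spectrum, as Giraitis, Robinson and Samarov (1997) did for the memory parameter.

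Call a non-random $\tau\in\Xi_n$ *close* if $d_n(\tau,\vartheta)\le2/\log n$. The theorems rest on four propositions. The first two hold uniformly over $\Theta_n\times\mathcal U_n(s,M)$.

**Proposition 1.4.** *If $h\to\infty$ and $h\le\eta n$, then, uniformly over close $\tau$,*
$$B_n(\tau)^{-1}=O_P(1),\qquad A_n(\tau)=O_P(1+nh^{-s-\mu/2}).$$

**Proposition 1.5.** *For some $c>0$ we have $d_n(\check\vartheta,\vartheta)=O_P(n^{-c})$.*

**Proposition 1.6.** *Assume the conditions of Theorem 1.2 and let $h=n/\log n$. Let $J=(1-\alpha)^2\mathcal I_{\alpha,\beta}$ in Case A, $J=J_\alpha$ in Case B, and $J=1/2$ in Cases C and D. There are random vectors $\zeta_n\to\mathcal N(0,J)$ such that the following holds for every sequence of close $\tau$.*

- *In Cases B–D, the weighted statistics satisfy $A_n=\zeta_n+o_P(1)$ and $B_n=J+o_P(1)$.*
- *In Case A, for some $f_0>0$, we have $A_{n,1}=f_0\zeta_n+o_P(1)$, and the first row of $B_n$ tends to $(f_0J,0,0)$ in probability.*

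*In Case D, the variables $\zeta_n$ for the field and for its transpose are asymptotically independent.*

Put $r_{n,i}=n^{1+\min(s,s_*)}$ if $w_i=1$, and $r_{n,i}=n^{(s+w_i)/\bar s}$ otherwise.

**Proposition 1.7.** *Let $\theta$ be a relative interior point of $\mathcal K$. Obtain $\theta'$ by adding $\epsilon/r_{n,i}$ to $\vartheta_i$; in Cases C and D keep $\alpha$ fixed and $\gamma=-\alpha\beta$. For small $|\epsilon|$ and large $n$ there is a Gaussian $u'\in\mathcal U_n(s,M)$ such that the law of $X$ under $(\theta',u')$ is within $C|\epsilon|$, in total variation, of its law under $\theta$ with Gaussian white noise. One can take $u'$ stationary if $s\ge1/4$, and also if $s\ge1/8$ and $i\le2$ in Case A.*

## 2 Covariance structure

From now on $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $h$ or $\tau$. Let $r=e^{-\Lambda_1/n}$, where $\Lambda_1$ is a large constant. The symbol $\int$ without limits denotes the mean over $\{|x|=1,|y|=r\}$. If $g$ is analytic on the corresponding bidisc and continuous on its closure, then
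$$\|T(g)\|\le C\sup|g|,\qquad\|T(g)\|_2^2\le Cn^2\!\int|g|^2,\qquad\|T(g)\|_1\le Cn^2\!\int|g|. \tag{2.1}$$
Indeed, conjugation by $\operatorname{diag}(r^\ell)$ turns $T(g)$ into the Toeplitz matrix with symbol $g(x,ry)$, which gives the first bound. By Parseval's identity, every row and column has squared norm at most $C\int|g|^2$. Finally, a Toeplitz matrix is the mean of its symbol times positive rank one matrices of trace $n^2$. The same bounds hold with $|x|=|y|=r$.

**Lemma 2.1.** *The field $v$ satisfies (U3) with another constant, and $\operatorname{Cov}v=\Gamma+\Delta$, where $cI\le\Gamma\le CI$ and $\|\Delta\|_1\le C\log^2n$. Moreover:*

*(i) If $W$ vanishes at all pairs of sites with $|\ell-\ell'|<h$, then $|\operatorname{tr}W\Gamma|\le Ch^{-s}\|W\|_1$.*

*(ii) With $U_\xi=\operatorname{diag}(e^{i\xi\ell})$, we have $\|U_\xi\Gamma U_\xi^*-\Gamma\|\le C|\xi|^{s/(s+1)}$.*

**Proof.** In Cases A and B we have $v=u/(\beta+\gamma)$ and $v=u$, respectively, and we take $\Delta=0$. In Cases C and D,
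$$v=T(\varphi_2)(I+K)u,\qquad K=(\gamma+\alpha\beta)T(xy/p_\theta), \tag{2.2}$$
where $\varphi_2=1/(1-\alpha x)$ and $\varphi_2=(1-x)/(1-\alpha x)$, respectively. The first $n$ coefficients of $\varphi_2$ and of $1/\varphi_2$ have bounded absolute sums. For $|x|,|y|\le r$ we have $|p_\theta|\ge\frac12|1-\alpha x||1-\beta y|$. Hence (2.1) gives $\|K\|\le C$ and $\|K\|_1\le C\log^2n$. Take $\Gamma=\operatorname{Cov}(T(\varphi_2)u)$. Since $T(\varphi_2)$ acts within rows, $\Gamma$ satisfies (U2) in the coordinate $\ell$. Bounded linear maps preserve (U3).

Now split the rows into consecutive blocks of length $2^j$. Let $\Gamma^{(j)}$ retain the entries of $\Gamma$ that join equal or adjacent blocks. The difference $\Gamma^{(j+1)}-\Gamma^{(j)}$ occupies four block diagonals, and each of its blocks has norm at most $C2^{-js}$. Thus $\|\Gamma-\Gamma^{(j)}\|\le C2^{-js}$. Since $\Gamma^{(j)}$ vanishes for $|\ell-\ell'|\ge2^{j+1}$, part (i) follows.

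On two adjacent blocks, $U_\xi$ is within $2^{j+1}|\xi|$ of a scalar. So the norm in (ii) is at most $C(2^j|\xi|+2^{-js})$, and we optimise over $j$. $\square$

Part (i) is an elementary relative of the distance formula of Arveson (1975).

Write $P_\tau=P_0(x)(1-m(x)y)$. In Cases A and B, $m=(\beta+\gamma x)/(1-\alpha x)$, where $\alpha,\beta,\gamma$ correspond to $\tau$. In Cases C and D, $m=\tau$. Then
$$g_i=\frac{q_i(x,0)}{P_0(x)}+\frac{c_i(x)\,y}{1-m(x)y}, \tag{2.3}$$
where
$$(c_i)=\begin{cases}\big(m,\ (1-x)m,\ (1-x)(m-1)\big)/P_0&\text{in Case A},\\ -(xm,\ 1,\ x)/P_0&\text{in Case B},\\ -1&\text{in Cases C and D}.\end{cases}$$
All these functions of $x$ are uniformly bounded and analytic on a fixed disc of radius greater than one.

On $|x|=1$ we have $|m|=1+O(1/n)$ in Cases B–D. In Case A, $m(1)=1+O(1/n)$, and direct expansion gives
$$|m(x)|^2=1-\frac{(1-\beta)(\alpha+\beta)}{|1-\alpha x|^2}\,|1-x|^2+O(|1-\varrho|). \tag{2.4}$$
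Put $D=|1-m(x)y|$ on $\{|x|=1,|y|=r\}$. For large $\Lambda_1$ we have $r|m|<1$ and $D\ge c/n$. In Case A we also have $D\ge c|1-x|^2$. For fixed $x$, the set $\{y:D\le z\}$ has measure at most $Cz$. Therefore
$$|P_\tau|\asymp D,\qquad\operatorname{meas}\{D\le z\}\le Cz^\mu,\qquad|c_i|\le CD^{1-w_i}. \tag{2.5}$$
In Case A it also follows that
$$|1-x|+|1-y|\le CD^{1/2},\qquad\int D^{-1}\le C. \tag{2.6}$$

**Lemma 2.2.** *Let $1\le h\le n$, $N=nh^{-\mu/2}$, $\chi\in\{\psi,\psi^2\}$ and $G_i^\chi=T(\chi_hg_i)/\sigma_i$. Then*
$$\|T(g_i)\|\le Cn^{w_i},\qquad\|T(1/P_\tau)\|\le Cn,\qquad\|G_i\|+\|G_i^\chi\|\le Cn^{-s_*},$$
$$\|G_i^\chi\|_2\le C,\qquad\|G_i^\chi\|_1\le CN,\qquad\|G_i-G_i^\chi\|\le C/N,$$
$$\|G_i^\chi T(P_\tau)\|_2\le C/h,\qquad\|G_i^\chi T(P_\tau)\|_1\le CN/h.$$

**Proof.** Let $S(z)=\sum_{b\ge1}\chi(b/h)z^{b-1}$ for $|z|<1$. For $j\ge1$, the coefficients of $(1-z)^jS(z)$ are $j$th differences of $\chi(b/h)$, and their absolute sum is $O(h^{1-j})$. Taking $j=1$ and $j=5$ gives $|S(my)|\le CD^{-1}(1+hD)^{-4}$. Also $|(1-my)^{-1}-S(my)|\le C\min(h,D^{-1})$. By (2.3) and (2.5),
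$$|g_i|\le CD^{-w_i},\qquad|\chi_hg_i|\le CD^{-w_i}(1+hD)^{-4},\qquad|g_i-\chi_hg_i|\le Ch^{w_i}. \tag{2.7}$$
Let $l\in\{1,2\}$ and $w\in\{w_i,w_i-1\}$. Summing over the dyadic level sets of $D\ge c/n$ gives
$$\int\big(D^{-w}(1+hD)^{-4}\big)^l\le C\max(n^{lw-\mu},h^{lw-\mu}). \tag{2.8}$$
The only exception is $l=w=\mu=1$, where the bound is $C\log(2n/h)\le C(n/h)^{1/2}$. Insert these estimates in (2.1), and use $\sigma_i=\max(n^{w_i+s_*},Nh^{w_i})$. $\square$

**Lemma 2.3.** *Let $a\in\mathbb R^d$, $g=\sum a_ig_i$ and $V_b=\sum_ia_i^2(1+b)^{2w_i-\mu-1}$. For $0\le b\le n$,*
$$\sum_jg_{j,b}^2\le CV_b,\qquad\sum_jj\,g_{j,b}^2\le C(1+b)V_b.$$
*There are $b_0,\eta>0$, depending only on $\mathcal K$ and $\Lambda$, such that $\|\sum a_iG_i^\psi\|_2\ge c|a|$ whenever $b_0\le h\le\eta n$.*

**Proof.** The upper bounds are trivial for bounded $b$. For $b\ge1$ the coefficient of $y^b$ in $g$ is $c_am^{b-1}$, where $c_a=\sum a_ic_i$. We claim that
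$$\int|c_am^{b-1}|^2\asymp V_b,\qquad b_0\le b\le n. \tag{2.9}$$
In Cases B–D this holds because $|m|^b\asymp1$ and the $c_i$ are linearly independent, uniformly by compactness.

In Case A put $x=e^{iz/\sqrt b}$, with $|z|\le\pi\sqrt b$. By (2.4), $|m|^{2b-2}$ is at most $Ce^{-cz^2}$, and it is at least $c$ when $|z|\le1$. Further, $b^{1-w_i}|c_i|\le C(1+z^2)$. On $|z|\le1$,
$$(b^{1-w_i}c_i)_{i\le3}=(1,-iz,\lambda z^2)+O(b^{-1/2}),\qquad\lambda=\frac{1-\beta}{1-\alpha}.$$
The three limiting functions are linearly independent, which proves (2.9).

Differentiating gives
$$\int|(c_am^{b-1})'|^2\le Cb^2V_b+C|a|^2b^{1-\mu}\le Cb^2V_b.$$
The bound on $\sum_jjg_{j,b}^2$ follows by the Cauchy–Schwarz inequality.

For small $\eta$ and $b_0\le b\le4\eta n$ we now have $\sum_j(n-j)_+g_{j,b}^2\ge cnV_b$. Hence
$$\|T(\psi_hg)\|_2^2=\sum_{j,b}(n-j)_+(n-b)_+\psi(b/h)^2g_{j,b}^2\ge cn^2\sum_{2h\le b\le4\eta n}V_b\ge c\sum_ia_i^2\sigma_i^2 .$$
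The last step holds because the range of $b$ contains both $[2h,4h]$ and $[2\eta n,4\eta n]$. Replace $a_i$ by $a_i/\sigma_i$. $\square$

## 3 Proof of Proposition 1.4

Put $Q=T(P_\tau/P_\vartheta)$. Lemma 2.2 gives $\|Q-I\|\le Cd_n(\tau,\vartheta)\to0$. We have
$$A_{n,i}=\langle H_iQv,v\rangle,\qquad B_{n,ij}=\langle H_iQv,G_jQv\rangle. \tag{3.1}$$
The matrix $H_iQ$ only joins rows more than $h$ apart. By Lemmas 2.1 and 2.2,
$$|\mathsf EA_{n,i}|\le CNh^{-s}+Cn^{-s_*}\log^2n,\qquad\operatorname{Var}A_{n,i}\le C. \tag{3.2}$$
This proves the assertion on $A_n$.

Next, $\|G_j^\top H_i\|_2\le Cn^{-s_*}$, so $B_n-\mathsf EB_n=o_P(1)$. Also
$$\|G_j^\top H_i\|_1\le\|G_j^\psi\|_2\|H_i\|_2+\|G_j-G_j^\psi\|\,\|H_i\|_1\le C. \tag{3.3}$$
It follows that $\mathsf EB_{n,ij}=\operatorname{tr}(G_j^\top H_i\Gamma)+o(1)$.

Let $\Psi$ multiply the entries of a matrix by $\psi((\ell-\ell')/h)$. Take $|a|=1$ and $G=\sum a_iG_i$. In the Hilbert–Schmidt inner product,
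$$a^\top(\mathsf EB_n)a=\langle\Psi^2G,G\Gamma\rangle+o(1)=\langle\Psi G,\Psi(G\Gamma)\rangle+o(1).$$
Write $1-\psi(z)=\int_{\mathbb R}\nu(\xi)e^{i\xi z}d\xi$, where $\nu$ is a Schwartz function. Then
$$\Psi(G\Gamma)-(\Psi G)\Gamma=-\int_{\mathbb R}\nu(\xi)\,U_{\xi/h}GU_{\xi/h}^*\big(U_{\xi/h}\Gamma U_{\xi/h}^*-\Gamma\big)\,d\xi .$$
Inside the integral, split $G=\Psi G+(G-\Psi G)$. By Lemma 2.1(ii), the inner product of this matrix with $\Psi G$ has modulus at most
$$Ch^{-s/(s+1)}\big(\|\Psi G\|_2^2+\|\Psi G\|_1\|G-\Psi G\|\big)\to0 .$$
By Lemma 2.3, $\langle\Psi G,(\Psi G)\Gamma\rangle\ge c$. Thus, with probability tending to one, $a^\top B_na\ge c|a|^2$ for all $a$. $\square$

## 4 Proof of Proposition 1.5

Here $h=\eta n$, so $N\asymp n^{s_*}$ and $\sigma_i\asymp n^{w_i+s_*}$. For every $\tau\in\Xi_n$, close or not,
$$H_iQ=\big(H_iT(P_\tau)\big)\,T(1/P_\vartheta).$$
Lemma 2.2 gives $\|H_iQ\|_2\le C$ and $\|H_iQ\|_1\le Cn^{s_*}$. By Lemma 2.1, $A_n(\tau)$ has bounded centred fourth moments, and its mean is $O(n^{s_*-s}+\log^2n)$.

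Rescaling the coordinates by $n^{w_i}$ shows that $\mathcal G_n$ has at most $Cn^{2s_*}\log^3n$ points. Therefore
$$\max_{\tau\in\mathcal G_n}|A_n(\tau)|=O_P\big(n^{s_*-s}+n^{s_*/2}\log n\big).$$
Let $\tau_0$ be a grid point nearest to $\vartheta$. By (1.3) and the definition of $\check\vartheta$,
$$|B_n(\tau_0)\Sigma(\check\vartheta-\vartheta)|\le2\max_{\tau\in\mathcal G_n}|A_n(\tau)|.$$
Since $\tau_0$ is close, Proposition 1.4 gives $d_n(\check\vartheta,\vartheta)=O_P(n^{-s}+n^{-s_*/2}\log n)$. $\square$

## 5 Proof of Proposition 1.6

Until Step 5 we use only indices with $w_i=1$. For these, Lemma 2.3 gives
$$\|G_i\|_2\le C,\qquad\|G_i-H_i\|_2^2\le C(h/n)^{2-\mu}\to0.$$
Let $H_i^0$ denote $H_i$ evaluated at the true parameter. There $G_i$ is replaced by $G_iQ$, so $\|H_i-H_i^0\|_2\to0$.

**Step 1: $\langle H_i,H_j\rangle\to J_{ij}$.** Let $g=\sum a_ig_i$. Consider the measures that put mass $g_{j,b}^2$ at $j/b$, where $b\to\infty$ and $b\le n$. By Parseval's identity, their moments can be read off from
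$$(b^{-1}x\partial_x)^l(c_am^{b-1})=\big(c_a(xm')^l+O(1/b)\big)m^{b-1-l}.$$

In Cases B–D we now have $|m|=1+o(1/n)$ on the unit circle. So the measures converge, in moments and hence weakly, to the image of $|c_a|^2|dx|/2\pi$ under the limit of $xm'/m$. That limit is $(1-\alpha^2)/|1-\alpha x|^2$ in Case B and $0$ in Cases C and D. Insert this in
$$\|T(g)\|_2^2=\sum_{j,b}(n-j)_+(n-b)_+g_{j,b}^2 .$$
Dominated convergence, justified by Lemma 2.3, gives $n^{-3}\|T(g)\|_2^2\to a^\top Ja$. The same lemma shows that $J$ is positive definite.

In Case A take $g=g_1$ and put
$$\lambda=\frac{1-\beta}{1-\alpha},\qquad\kappa=\frac{(1-\beta)(\alpha+\beta)}{(1-\alpha)^2}. \tag{5.1}$$
We have $c_1(1)\to1$ and $m'(1)\to\lambda$, and the error term in (2.4) is $o(1/n)$. By Laplace's method, the measures multiplied by $(4\pi\kappa b)^{1/2}$ converge to the unit mass at $\lambda$. Hence
$$\|G_1\|_2^2\to(4\pi\kappa)^{-1/2}\int_0^1(1-z)(1-\lambda z)_+z^{-1/2}dz=(1-\alpha)^2\mathcal I_{\alpha,\beta}.$$

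**Step 2: filters act through their symbols.** Regard all matrices as operators on $\ell^2(\mathbb Z^2)$. Let $W,W'$ be products of a fixed number of factors. Each factor is either the projection onto $R_n$ or a convolution with a fixed continuous symbol. Let $\phi$ be the product of all the symbols. Then
$$\|WH_iW'-\mathcal T(\phi)H_i\|_2\to0. \tag{5.2}$$
Since $\|H_i\|_2\le C$, it is enough to prove this for trigonometric polynomials. For these, the two matrices agree outside the $O(n)$ rows and columns indexed by sites near the boundary of $R_n$. Every row and column has squared norm $O(n^{-2})$, by the proof of (2.1) and by (2.8). This proves (5.2).

In Case A we also have
$$\|\mathcal T(\phi)H_1-\phi(1,1)H_1\|_2\to0. \tag{5.3}$$
Indeed, a trigonometric polynomial has the form $\phi(1,1)+\phi_1(1-x)+\phi_2(1-y)$. By (2.6) and (2.7), $\|T(1-x)H_1\|_2+\|T(1-y)H_1\|_2\le Cn^{-1/4}$. Now apply (5.2).

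**Step 3: the weights.** In Case D, $n(1-\alpha_n)\to0$, so $\|T(\varphi_2)-I\|\to0$. In all cases, (L) and (2.2) therefore give
$$v=\big(T(\varphi)+E'+K'\big)u^\circ,\qquad\|E'\|\to0,\quad\|K'\|\le C,\quad\|K'\|_1\le C\log^2n. \tag{5.4}$$
Here $\varphi$ is a fixed function with the same properties as $\varphi_1$. Put $f=|\varphi\varphi_0|^2$, which is continuous and positive.

Let $f_n$ be the expectation of the Fejér mean of order $L$ of the periodogram of $v$. Each value of $f_n$ has the form $n^{-2}\operatorname{tr}(\Phi\operatorname{Cov}v)$, where $\Phi\ge0$, $\operatorname{tr}\Phi=n^2$ and $\|\Phi\|\le CL^2$. Approximate $\varphi$ by a polynomial in (5.4). This writes $\operatorname{Cov}v-\mathcal T(f)$ as a matrix of arbitrarily small norm plus a matrix of trace norm $O(n)$. By Fejér's theorem, $f_n\to f$ uniformly.

Proposition 1.5 and (U3), applied to the $O(L^2)$ sample autocovariances, give $\sup|\widehat f-f_n|=O_P(n^{-c})$. Let $\omega_n$ be the Fejér mean of order $L$ of $1/f_n$. Then $\omega_n\to1/f$ uniformly, and $\sup|\widehat\omega-\omega_n|=O_P(n^{-c})$.

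The weighted statistics are linear in the $O(L^2)$ coefficients of the weight. Each coefficient multiplies a variable that is bounded in $L^1$. This follows from the proofs of (3.2) and (3.3), with $h-L$ in place of $h$, since $Nh^{-s}\to0$. Thus we may replace $\widehat\omega$ by the non-random $\omega_n$. In Case A put $\omega_n=1$.

**Step 4: the limits.** Put $f_0=f(1,1)$ in Case A and $f_0=1$ otherwise. As in (3.2), $\mathsf EA_{n,i}\to0$. By (3.1) and (5.4), $A_{n,i}$ is a quadratic form in $\varepsilon$.

Replace $Q$ by $I$, replace $\omega_n$ by its limit, and drop $E'$ and $K'$. Since $\|H_i\|_2\le C$ and $\|H_i\|\le Cn^{-s_*}$, this changes the matrix of the form by $o(1)$ in Hilbert–Schmidt norm. By (5.2) and (5.3), the resulting matrix is $f_0H_i^0+o(1)$ in that norm. The variance of a quadratic form in $\varepsilon$ is at most $C$ times its squared Hilbert–Schmidt norm. Hence
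$$A_{n,i}=f_0\zeta_{n,i}+o_P(1),\qquad\zeta_{n,i}:=\varepsilon^\top H_i^0\varepsilon .$$
The same replacements give
$$\mathsf EB_{n,ij}=\langle\mathcal T(\omega_n)H_iQ(\operatorname{Cov}v)Q^\top,G_j\rangle\to f_0J_{ij},$$
and $\operatorname{Var}B_{n,ij}\to0$ as in Section 3.

We use a consequence of de Jong (1987, Theorem 5.2). Let $W_n$ be symmetric with zero diagonal, and suppose $\|W_n\|/\|W_n\|_2\to0$. For independent standardised variables with bounded fourth moments, $\varepsilon^\top W_n\varepsilon/(\sqrt2\|W_n\|_2)$ is then asymptotically standard normal.

Every linear combination of the $H_i^0$ is strictly triangular, and its operator norm tends to zero. Step 1 and the Cramér–Wold device give $\zeta_n\to\mathcal N(0,J)$. In Case D, the matrix for the field involves only lags $(0,b)$, and the one for its transpose only lags $(j,0)$. They are orthogonal, so the same argument gives independent normal limits.

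**Step 5: the entries $B_{n,12}$ and $B_{n,13}$ in Case A.** Let $j\in\{2,3\}$ and $h'=h(\log n)^{1/4}$. By (2.8), $\|H_1\|_1\le Cn^{3/4}h^{-1/2}$. Repeat (3.3), splitting $g_j$ with $\psi_{h'}$ instead of $\psi_h$. This gives
$$\|G_j^\top H_1\|_1\le C(h/h')^{3/4-w_j}+C(h'/h)^{w_j}(h/n)^{1/4}\to0 .$$
So $B_{n,1j}=o_P(1)$. $\square$

## 6 Proof of Proposition 1.7

Put $t=\epsilon/r_{n,i}$. For large $n$ we have $\theta'\in\Theta_n$. The series
$$g=p_{\theta'}/p_\theta-1=t(1+O(t))\,g_i+O(t)$$
has zero constant term. Here both $O(t)$ terms are constants, and $g_i$ is evaluated at $\vartheta$. Since $\theta$ belongs to every $\Theta_n$, the upper bounds of Lemma 2.3 hold for all $b$, and the last bound in (2.7) holds on the unit torus.

Let $h=\min(n,n^{1/(s+\mu/2)})$. We construct a polynomial $g^\flat$ of degree at most $Ch$, with zero constant term, such that
$$\sup_{|x|=|y|=1}|g^\flat|\le C|\epsilon|h^{-s},\qquad\|T(g-g^\flat)\|_2\le C|\epsilon|. \tag{6.1}$$
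If $w_i=1$ and $s\ge s_*$, take $g^\flat=0$ and use Lemma 2.3.

Otherwise $|t|=|\epsilon|h^{-w_i-s}$, and $g-\psi_hg$ satisfies the first bound by (2.7). If $h=n$, then $T(\psi_hg)=0$. If $h<n$, then $w_i<1$, and Lemma 2.2 gives
$$\|T(\psi_hg)\|_2\le C|t|\,nh^{w_i-\mu/2}=C|\epsilon|.$$
The function $g-\psi_hg$ has degree at most $2h$ in $y$. For $|y|=1$ it is bounded by $|t|C^h$ on a fixed disc in $x$ of radius greater than one. Deleting the powers $x^j$ with $j>C'h$, for a large $C'$, changes it by at most $|t|2^{-h}$ on the unit torus. The result is the required $g^\flat$.

Let $\varepsilon$ be Gaussian white noise on $\mathbb Z^2$. Put $u'=T(1+g^\flat)\varepsilon$, and let $u''$ be the stationary moving average with transfer function $1+g^\flat$. Both covariance matrices are within $C|\epsilon|h^{-s}$ of $I$ in operator norm, and both vanish beyond range $Ch$. So (U1) and (U2) hold for small $|\epsilon|$. For a Gaussian field, the left side of (U3) is at most $60\|\operatorname{Cov}u\|^4\|W\|_2^4$. Thus $u',u''\in\mathcal U_n(s,M)$.

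Apply the invertible map $T(p_{\theta'}/(1+g^\flat))$ to $X$. Under $(\theta',u')$ the result is $\mathcal N(0,I)$. Under $\theta$ with white noise it is $(I+V)\varepsilon$, where
$$V=T\big((g-g^\flat)/(1+g^\flat)\big),\qquad\|V\|_2\le C|\epsilon|.$$
For $\|W\|\le1/2$, Pinsker's inequality bounds the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,I+W)$ by $C\|W\|_2$. This proves the first assertion.

For the stationary version, write $u''=u'+S\varepsilon$, where $S$ acts only on innovations outside $R_n$. Then $\operatorname{Cov}u''-\operatorname{Cov}u'=SS^\top$ and $\|S\|\le C|\epsilon|h^{-s}$. If $g^\flat=0$, there is nothing to prove. Otherwise, Lemma 2.3 gives
$$\|S\|_2^2\le n\sum_{j,b}(j+b)(g^\flat_{j,b})^2\le Cnt^2\sum_{b\le2h}(1+b)^{2w_i-\mu}.$$
Consequently
$$\|SS^\top\|_2^2\le C\epsilon^4\times\begin{cases}nh^{-4s-1/2}&\text{in Case A with }i\le2,\\ nh^{-4s}&\text{otherwise}.\end{cases}$$
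If $h=n$, these factors are at most one for $s\ge1/8$ and $s\ge1/4$, respectively. If $h<n$, then $n=h^{s+3/4}$ with $s>1/4$, and both are at most one. Hence the laws of $u'$ and $u''$ are within $C\epsilon^2$ in total variation. $\square$

## 7 Proofs of Theorems 1.1 and 1.2

By Proposition 1.5, with probability tending to one, $\widetilde\vartheta$ is one of the at most $5^3$ close grid points. So Propositions 1.4 and 1.6 apply at $\tau=\widetilde\vartheta$. By (1.3),
$$B_n(\widetilde\vartheta)\,\Sigma(\widehat\vartheta-\vartheta)=-A_n(\widetilde\vartheta). \tag{7.1}$$
In Case A, $\beta+\gamma=(1+\vartheta_1+\vartheta_2+\vartheta_3)^{-1}$. Thus $\theta$ and $\vartheta$ are smooth functions of each other, and the slope equals $\vartheta_2$. Since $\vartheta_1=O(1/n)$,
$$\widehat\varrho-\varrho=-(\widehat\beta+\widehat\gamma)(\widehat\vartheta_1-\vartheta_1)+O_P(|\widehat\vartheta-\vartheta|/n). \tag{7.2}$$

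**Proof of Theorem 1.1.** With $h=\min(\eta n,n^{1/(s+\mu/2)})$, Proposition 1.4 gives
$$\widehat\vartheta_i-\vartheta_i=O_P\big((1+Nh^{-s})/\sigma_i\big)=O_P(r_{n,i}^{-1}).$$
In Case A use (7.2) and $s/\bar s\ge\min(s,1/4)$. In Case D use $\gamma=-\alpha\beta+O(n^{-2})$. This proves the upper bounds.

For the lower bounds, fix $\epsilon$ in Proposition 1.7 so that the total variation distance is at most $1/2$. In Case A take $i=1,2,3$ for the three quantities in (i); otherwise take $i=1$. The quantity to be estimated differs at $\theta$ and $\theta'$ by at least $c/r_{n,i}$. Under one of the two laws, any estimator errs by at least half this amount with probability at least $1/4$. The stationary version of the proposition gives (iii).

Finally, in Case C let $\theta'=(\alpha',1,-\alpha')$ and $u'=T((1-\alpha'x)/(1-\alpha x))\varepsilon$. This pair generates the same field as $(\alpha,1,-\alpha)$ with white noise. The coefficients of the filter minus one are $O(|\alpha-\alpha'|)$ and decay geometrically. So $u'\in\mathcal U_n(s,M)$ for some fixed $\alpha'\ne\alpha$ with $\theta'\in\mathcal K$, and $\alpha$ cannot be estimated consistently. $\square$

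**Proof of Theorem 1.2.** In Cases B–D, (7.1) and Proposition 1.6 give
$$n^{3/2}(\widehat\vartheta-\vartheta)=-J^{-1}\zeta_n+o_P(1).$$
In Case D, apply the delta method to $\widehat\gamma=-\widehat\alpha\widehat\beta$.

In Case A, Proposition 1.4 gives $\Sigma(\widehat\vartheta-\vartheta)=O_P(1)$. In particular, $|\widehat\vartheta-\vartheta|=o_P(n^{-1/4})$. The first row of (7.1) gives
$$n^{5/4}(\widehat\vartheta_1-\vartheta_1)=-\zeta_n/J+o_P(1).$$
Now use (7.2), $\widehat\beta+\widehat\gamma\to1-\alpha$ and $J=(1-\alpha)^2\mathcal I_{\alpha,\beta}$. $\square$

**Remark 7.1** (least squares). Let $u=T(1+x/2)\varepsilon$, where $\varepsilon$ is Gaussian white noise, and fix $\theta$ in Case A or B. Let $A$ be the vector of inner products of $u$ with the three regressors. Its mean is $\frac12n(n-1)(1,0,0)^\top$, and its fluctuations are $O_P(n^{3/2})$.

In Case B the Gram matrix of the regressors is $O_P(n^3)$. So the error of the LSE $\theta^{LS}$ is at least of order $1/n$.

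In Case A let $z=T(x-xy)X$. By (2.6), $|z|^2=O_P(n^2)$. The projection of $u$ on the regressors has squared length $A^\top(\theta^{LS}-\theta)$, and $z$ lies in their span. Hence
$$(A_1-A_3)^2\le|z|^2A^\top(\theta^{LS}-\theta).$$
The left side is of order $n^4$, so the LSE is inconsistent.

## 8 Proof of Theorem 1.3

Equations (1.2) invert (5.1). So the function $m$ belonging to $p_\theta$ satisfies $m-m_p=O(|1-x|^3)$.

We first show that $\varphi_3=p_\theta/p$ is zero-free and Hölder continuous of order $1/2$ on the closed unit bidisc. The Möbius map $m$ sends the unit disc onto a smaller disc, tangent to the unit circle at $1$. Hence, on the closed bidisc,
$$D=|1-my|\ge c\big(|1-x|^2+(1-|x|)+(1-|y|)\big).$$
Away from $(1,1)$ the function $\varphi_3$ is analytic and nonzero. Near that point, $1/\varphi_3$ is a non-vanishing analytic function times
$$1+\frac{(m-m_p)\,y}{1-my}.$$
The fraction is $O(D^{1/2})$, and its gradient is $O(D^{-1/2})$. By the Hardy–Littlewood theorem, an analytic function on the disc whose derivative is $O((1-|z|)^{-1/2})$ is Hölder continuous of order $1/2$, with a corresponding bound on the constant. Applying this in each variable proves the claim. Restricting to $x=1$, and using $p(1,y)>0$ for $0\le y<1$, gives
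$$\varphi_3(1,1)=(1-\alpha)/|\partial_yp(1,1)|.$$

Put $\delta_0=\varphi_3(1,1)q(1,1)$, $p_n=p+n^{-5/4}q$ and $\theta_n=\theta-(0,0,n^{-5/4}\delta_0)$. Then
$$T(p_{\theta_n})X=W_nu,\qquad W_n=T(p_{\theta_n}/p_n),\qquad\frac{p_{\theta_n}}{p_n}-\varphi_3=n^{-5/4}\,\frac{\delta_0xy-\varphi_3q}{p_n}.$$
For $|x|\le1$ and $|y|\le r$ we have $|p_n|\asymp D\ge c/n$. By (2.6) and Hölder continuity, the last numerator is $O(D^{1/4})$. So (2.1) gives $\|W_n-T(\varphi_3)\|\le Cn^{-1/2}$.

Thus $W_n$ and its inverse are bounded. Fejér approximation shows that, for $1\le h\le n$, the matrix $W_n$ is within $Ch^{-1/2}$ of a filter of range $h/3$. Hence $W_nu\in\mathcal U_n(\min(s,1/2),M')$ for some $M'$, and $W_nu$ satisfies (L). Since $\min(s,1/2)>1/4$, Theorem 1.2 applies and gives
$$n^{5/4}(1-\widehat\varrho)\to\mathcal N(\delta_0,\mathcal I_{\alpha,\beta}^{-1}).$$
Its proof also shows that $\widehat\theta\to\theta$ in probability. This proves the first assertion.

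Now let $u$ be Gaussian with covariance $\Gamma$, and put $V=n^{-5/4}T(q/p)$. Both models have Jacobian one. Under $p$, the log likelihood ratio is
$$-\xi^\top V'\xi-\tfrac12|V'\xi|^2,\qquad V'=\Gamma^{-1/2}V\Gamma^{1/2},\quad\xi\sim\mathcal N(0,I).$$
Since $V=T(q\varphi_3)G_1/(1-\alpha)$, relations (5.2) and (5.3) give
$$\|V-\delta_0H_1/(1-\alpha)\|_2\to0,\qquad\|V\Gamma-\Gamma V\|_2\to0.$$
Therefore $\|V'\|_2^2=\langle\Gamma^{-1}V\Gamma,V\rangle\to\delta^2$. The matrix $V'$ is nilpotent and $\|V'\|\to0$. So the log likelihood ratio converges to $\mathcal N(-\delta^2/2,\delta^2)$.

By Le Cam's third lemma, the Neyman–Pearson test has limiting power $\mathsf P(\mathcal N(\delta,1)>z)$, where $z$ is the standard normal critical value. This is also the limiting power of the test $t_n>z$. $\square$
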